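# Sharp thresholds on the number of groups for convergence under capacity in distributionally robust optimization with sublinear expectation

Claude

*Autonomous unpublished manuscript*

**Abstract** A distributionally robust optimization (DRO) problem can be approximated by splitting samples that are i.i.d. under a sublinear expectation into $m$ consecutive groups of size $n$ and minimizing the largest group average of the loss. Cui and Chen obtained convergence of optimal values and solutions, with probability 1 under capacity, assuming that sets of capacity 1 are closed under intersection. On the sample space this assumption excludes all ambiguity, and we determine what holds without it. We assume a compact decision set in $\mathbb R^s$, a continuous loss whose envelope has finite upper mean, and a weakly compact family of sample laws. A fixed $m$ gives convergence for all convex problems if and only if $m\geqslant\max\{s+1,3\}$. For $\alpha>0$, a sequence $m=m_n$ gives convergence for all problems with finite upper moments of order $1+\alpha$, convex or not, if and only if $m_n\to\infty$ and $m_n=O(n^\alpha)$. For Lipschitz losses and fixed $m$, the worst-case limiting error of the optimal value, in the same sense, has exact order $m^{-1/s}$.

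**Keywords** sublinear expectation, distributionally robust optimization, capacity, grouped samples

**MSC(2020)** 90C15, 60F15, 52A35

## 1 Introduction

We study the distributionally robust optimization (DRO) problem

$$\min_{u\in U}\ \Phi(u),\qquad \Phi(u):=\hat E(\ell(u;\xi)):=\sup_{P\in\mathcal P}E_P(\ell(u;\xi)).\tag{1.1}$$

Here $U\subset\mathbb R^s$ is nonempty and compact, $\ell:\mathbb R^s\times\mathbb R^t\to\mathbb R$ is continuous, and $\mathcal P$ is a nonempty set of distributions on a Borel set $\Xi\subset\mathbb R^t$. The samples $\xi^1,\xi^2,\ldots$ take values in $\Xi$. They are defined on a measurable space $(\Omega,\mathcal F)$ carrying a family $\Theta$ of probability measures, with sublinear expectation $\mathbb E=\sup_{Q\in\Theta}E_Q$ and capacity $\mathbb V=\sup_{Q\in\Theta}Q$. The following assumption is in force throughout.

**Assumption 1.1.** *(a) $\hat E(\max_{u\in U}|\ell(u;\xi)|)\leqslant M$ for some finite $M\geqslant1$.*

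*(b) The samples are i.i.d. under $\mathbb E$ with distribution $\hat E$ (Definition 2.1).*

*(c) The set $\Lambda$ of laws of the sequence $(\xi^i)_{i\geqslant1}$ under the measures $Q\in\Theta$ is weakly compact.*

Let $I_{k,n}=\{(k-1)n+1,\ldots,kn\}$. Building on the estimator of Jin and Peng [8], Cui and Chen [6] proposed the discrete problem

$$\min_{u\in U}\ \Phi_n(u),\qquad \Phi_n(u):=\max_{1\leqslant k\leqslant m}\Phi_{k,n}(u),\qquad\Phi_{k,n}(u):=\frac1n\sum_{i\in I_{k,n}}\ell(u;\xi^i).\tag{1.2}$$

Write $v^*,S^*$ and $v_n,S_n$ for the optimal values and solution sets of (1.1) and (1.2). We call (1.2) *consistent* if there is an event of capacity 1 on which $v_n\to v^*$ and $\mathbb D(S_n,S^*)\to0$ as $n\to\infty$.

The main theorem of Cui and Chen [6, Theorem 3.8] asserts this convergence for every fixed $m$. It assumes a Lipschitz loss, upper moments of order $1+\alpha$, and that finite intersections of sets of capacity 1 have capacity 1 [6, Assumption 3.4]. The last condition is formulated for subsets of $\Xi$, but the proof applies it to events determined by the whole sample sequence. If it is imposed on such events, then $\mathcal P$ is a singleton (Proposition 2.4), which is the setting of classical sample average approximation [12]. If it is imposed only on the values of one sample, then the conclusion can fail (Theorem 3.5). So the question of consistency under actual ambiguity remains.

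The other closely related results concern a single test function. Fang, Peng, Shao and Song [7, Proposition 2.1] bounded the mean square excess of the largest group average over the upper mean by $O(m/n)$, assuming second moments. Song [13] and Zhang [16] showed that a sample average converges with capacity 1 to any prescribed point of the mean interval. Zhang also showed that it can track prescribed varying means. The measures obtained in this way depend on the test function, and hence on $u$, so they do not control the minimizers of (1.2).

For convex problems, Helly-type arguments reduce the optimal value to $s+1$ distributions [11]. These distributions need not determine the solution set. Moreover, the groups move as $n$ grows, so one cannot assign a fixed distribution to each group. In fact $s+1$ groups do not suffice when $s=1$.

Under Assumption 1.1, and with no intersection assumption, we prove three results.

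(i) If the problem is convex, then (1.2) is consistent for every fixed $m\geqslant\max\{s+1,3\}$. No Lipschitz condition or higher moment is needed. In every dimension, each smaller $m$ fails for a linear loss on every sample path (Theorems 3.3 and 3.5).

(ii) Without convexity, suppose that the loss has a finite upper moment of order $1+\alpha$ at one optimal solution. Then (1.2) is consistent whenever $m=m_n\to\infty$ and $m_n=O(n^\alpha)$. Every other sequence $m_n$ fails for some such problem (Theorems 4.2 and 4.4).

(iii) If the expected losses are uniformly Lipschitz and $m\geqslant8$ is fixed, then the limiting error of the optimal value is $O(m^{-1/s})$ with capacity 1. This order is optimal (Theorem 5.2).

As in [13, 16], and earlier in the work of Walley and Fine [15], we obtain capacity 1 by constructing a suitable nonstationary sampling law. The main new ingredients are a curve whose consecutive increments surround the origin at every scale (Lemma 3.1) and a continuous family of exact penalties that localize $S^*$ (Lemma 3.2).

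Section 2 collects the probabilistic tools. Sections 3, 4 and 5 prove (i), (ii) and (iii), and Section 6 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean norm. $\|\cdot\|_\infty$ is the supremum norm of a vector, a sequence or a function in $C(U)$. We write $\mathbb D(A,B)=\sup_{x\in A}\operatorname{dist}(x,B)$ and $f_P(u)=E_P(\ell(u;\xi))$. The standard basis vectors are $e_1,\ldots,e_s$. A *mixture* is a countable convex combination of members of $\mathcal P$.

## 2 Preliminaries

### 2.1 Sublinear expectation and capacity

**Definition 2.1.** ([10]) The samples are i.i.d. under $\mathbb E$ with distribution $\hat E$ if, for every $i\geqslant1$ and every bounded Lipschitz function $\varphi$,

$$\mathbb E(\varphi(\xi^1,\ldots,\xi^i))=\mathbb E\big(\hat E(\varphi(x,\xi))|_{x=(\xi^1,\ldots,\xi^{i-1})}\big).\tag{2.1}$$

**Remark 2.2.** Assumption 1.1(a) follows from [6, Assumption 1.1]. Assumption 1.1(c) holds if $\Omega$ is Polish, $\Theta$ is weakly compact and the samples are quasi-continuous, because their law then depends continuously on $Q$. This is the setting of Song's strong law [13], on which [6] relies. Without some such regularity even that law fails [14, 16].

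In our examples, parts (b) and (c) are realized on $\Omega=\Xi^{\mathbb N}$. One takes for $\Theta$ all laws whose one-step conditional distributions belong to $\mathcal P$.

The next lemma allows us to work with classical product measures.

**Lemma 2.3.** *Let $R_1,R_2,\ldots$ be mixtures and $R=\bigotimes_iR_i$. If $B$ is a Borel set of sequences with $R(B)=1$, then $Q((\xi^i)_{i\geqslant1}\in B)=1$ for some $Q\in\Theta$.*

*Proof.* Let $\varphi$ be a bounded Lipschitz function of the first $i$ coordinates. The function $x\mapsto\hat E(\varphi(x,\xi))$ is bounded and Lipschitz, and it dominates $\int\varphi(x,z)R_i(dz)$. By (2.1) and induction,

$$E_R(\varphi)\leqslant\sup_{Q'\in\Lambda}E_{Q'}(\varphi).$$

Such functions $\varphi$ generate a Hausdorff locally convex topology on the finite signed measures. Consider the barycenters $\int Q'\mu(dQ')$ of Borel probability measures $\mu$ on the compact metrizable space $\Lambda$. They form a compact convex set in this topology. By the separation theorem, $R$ is such a barycenter.

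The identity $R=\int Q'\mu(dQ')$ holds on all Borel sets by the monotone class theorem. Hence $Q'(B)=1$ for $\mu$-almost every $Q'\in\Lambda$. □

**Proposition 2.4.** *Suppose that $\mathbb V(A\cap B)=1$ for all $A,B\in\mathcal F$ with $\mathbb V(A)=\mathbb V(B)=1$. Then $\mathcal P$ is a singleton.*

*Proof.* Let $P\neq P'$ belong to $\mathcal P$, and choose a bounded continuous $\varphi$ with $E_P(\varphi)\neq E_{P'}(\varphi)$. Consider the two events that $n^{-1}\sum_{i\leqslant n}\varphi(\xi^i)$ converges to $E_P(\varphi)$ and to $E_{P'}(\varphi)$. They are disjoint, and both have capacity 1 by Lemma 2.3. □

### 2.2 A law of large numbers for dominated distributions

**Lemma 2.5.** *Let $P_0$ be a mixture, $C\geqslant1$ and $0<\theta<1$. There is $N_0=N_0(P_0,C,\theta)$ with the following property. If $R_i\leqslant CP_0$ are probability measures, then with $\bigotimes_iR_i$-probability at least $1-\theta$,*

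$$\Big\|\sum_{i=1}^N\big(\ell(\cdot;\xi^i)-f_{R_i}\big)\Big\|_\infty\leqslant\theta N\quad\text{for all }N\geqslant N_0.\tag{2.2}$$

*In particular, the left-hand side is almost surely $o(N)$.*

*Proof.* The map $\xi\mapsto\ell(\cdot;\xi)\in C(U)$ is Bochner integrable under $P_0$. Choose a simple Borel map $\psi:\Xi\to C(U)$ such that $Y(\xi)=\|\ell(\cdot;\xi)-\psi(\xi)\|_\infty$ satisfies $CE_{P_0}(Y)\leqslant\theta^2/6$. After division by $N$, the left-hand side of (2.2) is at most

$$\frac1N\sum_{i\leqslant N}Y(\xi^i)+\frac1N\sum_{i\leqslant N}E_{R_i}(Y)+\Big\|\frac1N\sum_{i\leqslant N}\big(\psi(\xi^i)-E_{R_i}(\psi)\big)\Big\|_\infty.$$

By quantile coupling, the variables $Y(\xi^i)$ are dominated by i.i.d. nonnegative variables with tail $\min\{1,CP_0(Y>y)\}$. These have mean at most $\theta^2/6$. By the maximal inequality for i.i.d. averages, the probability that the first term ever exceeds $\theta/3$ is at most $\theta/2$.

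The second term is at most $\theta/3$. The third is bounded by a fixed linear combination of the absolute values of finitely many centered averages of indicators. By Hoeffding's inequality and a union bound, the probability that it exceeds $\theta/3$ for some $N\geqslant N_0$ is at most $\theta/2$, with $N_0$ depending only on $\psi$ and $\theta$. □

Since $C(U)$ is separable, we can fix $P_1,P_2,\ldots\in\mathcal P$, with repetitions allowed, such that the functions $f_j:=f_{P_j}$ are dense in $\{f_P:P\in\mathcal P\}$. Then

$$\Phi=\sup_jf_j,\qquad\|f_j\|_\infty\leqslant M.$$

Thus $\Phi$ is lower semicontinuous, and $S^*$ is nonempty and compact. We put $\bar P=\sum_j2^{-j}P_j$.

## 3 Convergence properties for convex problems

We call (1.1) *convex* if $U$ is convex and $f_P$ is convex on $U$ for every $P\in\mathcal P$.

### 3.1 Increments that surround the origin

**Lemma 3.1.** *Let $m\geqslant\max\{s+1,3\}$. There are a 1-Lipschitz map $A:[0,\infty)\to\mathbb R^s$ with $A(0)=0$ and a number $\delta>0$ such that*

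$$\max_{1\leqslant k\leqslant m}y^\top\big(A(k\tau)-A((k-1)\tau)\big)\geqslant\delta\tau\|y\|\quad\text{for all }\tau>0,\ y\in\mathbb R^s.\tag{3.1}$$

*Proof.* Increasing $m$ preserves (3.1), and the case $s=1$ follows from $s=2$ by projection. So let $s\geqslant2$ and $m=s+1$. By rescaling, any finite Lipschitz constant will do.

For $w_1,\ldots,w_m\in\mathbb R^s$ and $w_0=0$, define

$$\sigma(w)=\min_{\|y\|=1}\max_{1\leqslant k\leqslant m}y^\top(w_k-w_{k-1}).$$

This is a Lipschitz function of $w$. It is positive if the $w_k$ span $\mathbb R^s$ and $\sum_k\lambda_k(w_k-w_{k-1})=0$ with all $\lambda_k>0$. Indeed, if all the inner products were nonpositive, the relation would force them to vanish, and then $y=0$.

For even $d$ we use the symmetric moment curve (see [1, 2])

$$W_d(x)=(\cos x,\sin x,\cos3x,\sin3x,\ldots,\cos(d-1)x,\sin(d-1)x)\in\mathbb R^d.$$

It satisfies $W_d(x+\pi)=-W_d(x)$. For $y\neq0$, the function $e^{\mathrm i(d-1)x}y^\top W_d(x)$ is a nonzero polynomial in $e^{2\mathrm ix}$ of degree at most $d-1$. Hence the values of $W_d$ at $d$ points that are distinct modulo $\pi$ are linearly independent.

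*Even $s$.* Put $A(\tau)=\tau W_s(\pi\log\tau/\log m)$, which has a bounded derivative. Let $w_k=A(k\tau)/\tau$. The vectors $w_1,\ldots,w_s$ are independent, and $w_m=-mw_1$. Therefore

$$(m+1)w_1+\sum_{k=2}^m(w_k-w_{k-1})=0,$$

and $\sigma(w)>0$. Since $w$ is continuous and periodic in $\log\tau$, (3.1) follows.

*Odd $s$.* Write $m=2q$ with $q\geqslant2$. We first construct configurations in which one coordinate decays while the others may grow. Let

$$B(x)=\big(1,W_{s-1}(\pi x/\log q)\big)\in\mathbb R^s,\qquad D=\operatorname{diag}(0,1,\ldots,1).$$

For $x\in\mathbb R$ and $\gamma\geqslant0$, set

$$w_k(x,\gamma)=k^{-1}e^{\gamma(\log k)D}B(x+\log k),\qquad1\leqslant k\leqslant m.$$

With $\rho=q^{\gamma-1}$, the antiperiodicity of $W_{s-1}$ gives

$$w_q+\rho w_1=(q^{-1}+\rho)e_1=2(w_{2q}+\rho w_2).\tag{3.2}$$

Thus $e_1$ lies in the span of the $w_k$. The $s-1$ numbers $\log2,\ldots,\log(2q-1)$ are distinct modulo $\log q$, because $(2q-1)/2<q$. So the projections of $w_2,\ldots,w_{2q-1}$ onto the last $s-1$ coordinates are independent, and the $w_k$ span $\mathbb R^s$.

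Equation (3.2) also gives $\sum_k\lambda_k(w_k-w_{k-1})=0$ with

$$\lambda_k=2-1_{\{k\leqslant q\}}+\rho\big(2\cdot1_{\{k\leqslant2\}}-1_{\{k=1\}}\big)\geqslant1.$$

Hence $\sigma(w(x,\gamma))>0$.

Next we exchange the coordinates slowly, so that all of them grow at the same average rate. The use of slow rotations to equalize growth rates is familiar from the theory of Lyapunov exponents; compare [3].

Choose continuous nonnegative 1-periodic functions $\gamma_1$ and $\gamma_2$ that vanish on $[1/2,1]$ and $[0,1/2]$, respectively, with

$$\int_0^1\gamma_1=\frac{2s}{s-1},\qquad\int_0^1\gamma_2=1.$$

By periodicity and compactness, $\sigma(w(x,\gamma))\geqslant\sigma_0>0$ for all $x$ and all $0\leqslant\gamma\leqslant\max\gamma_1$. Since $s$ is odd, the permutation matrix of an $s$-cycle belongs to $SO(s)$. It therefore equals $e^K$ for a real matrix $K$. For $T>0$, let $G$ solve

$$G'(x)=G(x)J(x),\qquad G(0)=I,\qquad J(x)=\gamma_1(x/T)D+T^{-1}\gamma_2(x/T)K$$

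on $\mathbb R$. Then $G(T)=e^{2sTD/(s-1)}e^K$ and $G(x+T)=G(T)G(x)$.

If $\Delta$ is diagonal, then $(\Delta e^K)^s=(\det\Delta)I$. Hence $G(T)^s=e^{2sT}I$, and $\tilde G(x)=e^{-2x}G(x)$ has period $sT$. In particular $\tilde G$, $\tilde G'$ and $\tilde G^{-1}$ are bounded. So the map

$$A(\tau)=\tau\tilde G(\log\tau)B(\log\tau),\qquad A(0)=0,$$

is Lipschitz. With $x=\log\tau$, we have

$$A(k\tau)=\tau\tilde G(x)\tilde w_k,\qquad\tilde w_k=k^{-1}G(x)^{-1}G(x+\log k)B(x+\log k).$$

As $T\to\infty$, the difference $J(x+h)-\gamma_1(x/T)D$ tends to zero uniformly in $x\in\mathbb R$ and $0\leqslant h\leqslant\log m$. By Gronwall's inequality, the same is true of

$$G(x)^{-1}G(x+h)-e^{h\gamma_1(x/T)D}.$$

Thus $\tilde w_k-w_k(x,\gamma_1(x/T))\to0$ uniformly in $x$. Fix $T$ so large that $\sigma(\tilde w)\geqslant\sigma_0/2$ for all $x$. The left-hand side of (3.1) is then at least $\tau\sigma_0\|\tilde G(x)^\top y\|/2$. Since $\tilde G^{-1}$ is bounded, (3.1) follows. □

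### 3.2 A continuous family of exact penalties

Let $\mathbb B$ be the space of bounded real sequences, with inner product $\langle p,z\rangle=\sum_j2^{-j}p_jz_j$ and norm $\|\cdot\|_2$. Continuity, orthogonal projections and adjoints refer to this inner product. Let $\mathbf 1=(1,1,\ldots)$.

A *density* is a sequence $p\in\mathbb B$ with $p\geqslant0$ and $\langle p,\mathbf1\rangle=1$. It is *positive* if $\inf_jp_j>0$. Put

$$F(u)=(f_j(u))_{j\geqslant1},\qquad f^p(u)=\langle p,F(u)\rangle.$$

The map $F$ is continuous by dominated convergence. For a density $p$, the function $f^p$ is the expected loss under the mixture $\sum_j2^{-j}p_jP_j$. In particular, $f^p\leqslant\Phi$ and $\|f^p\|_\infty\leqslant M$.

**Lemma 3.2.** *Let (1.1) be convex. For $\beta\geqslant1$ there are densities $p_\beta$, linear maps $H_\beta:\mathbb R^s\to\mathbb B$ and numbers $\epsilon(\beta)>0$, all continuous in $\beta$, with the following properties.*

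*(a) For $\|y\|\leqslant1$, the sequence $p_\beta+H_\beta y$ is a density. Its supremum norm is bounded uniformly for such $y$ and for $\beta$ in bounded sets.*

*(b) As $\beta\to\infty$, we have $\epsilon(\beta)\to0$ and $c_\beta:=\min_Uf^{p_\beta}\to v^*$.*

*(c) The set $Z_\beta=\{u\in U:f^{p_\beta}(u)=c_\beta,\ H_\beta^*F(u)=0\}$ is nonempty, and $\operatorname{dist}(u,S^*)<\epsilon(\beta)$ for all $u\in Z_\beta$.*

*Proof. Step 1: affine behavior on solution sets.* Let $p$ be a positive density. Then $f^p$ is constant on the convex set $\operatorname{argmin}_Uf^p$. It is a sum of convex functions with positive weights, so each $f_j$ is affine on that set. Hence there is a linear map $L_p:\mathbb R^s\to\mathbb B$ with

$$F(u)-F(u')=L_p(u-u')\quad\text{for }u,u'\in\operatorname{argmin}_Uf^p.\tag{3.3}$$

*Step 2: the case of an equalizer.* Call $(p,\bar u)$ an *equalizer* if $p$ is a positive density, $\bar u$ minimizes $f^p$, and $F(\bar u)=c\mathbf1$ for some $c$. Suppose that one exists. Then $c=\Phi(\bar u)\geqslant v^*\geqslant\min_Uf^p=c$.

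Let $\Pi$ be the orthogonal projection onto $\mathbf1^\perp$. Set $p_\beta=p$, $\epsilon(\beta)=1/\beta$ and $H_\beta=\eta\Pi L_p$, with $\eta>0$ so small that (a) holds. Then (b) holds and $\bar u\in Z_\beta$. For $u\in Z_\beta$, (3.3) gives

$$0=(u-\bar u)^\top H_\beta^*F(u)=\eta\|\Pi F(u)\|_2^2.$$

So $F(u)$ is a constant sequence, with value $f^p(u)=v^*$. Thus $u\in S^*$, and (c) holds.

From now on we assume that no equalizer exists.

*Step 3: the densities.* We use exponential smoothing of the maximum (see [4]). With exponentials taken entrywise, define

$$p(b,u)=\frac{e^{bF(u)}}{\langle\mathbf1,e^{bF(u)}\rangle}\quad(b\geqslant0),\qquad\Psi_b(u)=\frac1b\log\langle\mathbf1,e^{bF(u)}\rangle\quad(b>0).$$

Both are jointly continuous, and the entries of $p(b,u)$ lie in $[e^{-2bM},e^{2bM}]$. Jensen's inequality gives $\langle p,\log p\rangle\geqslant0$ for $p=p(b,u)$, that is,

$$\Psi_b(u)\leqslant f^{p(b,u)}(u).\tag{3.4}$$

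The continuous functions $\Psi_b$ increase to $\Phi$ as $b\to\infty$. Therefore

$$\liminf_i\Psi_{b_i}(u_i)\geqslant\Phi(u)\quad\text{if }b_i\to\infty\text{ and }u_i\to u.\tag{3.5}$$

Let $U_\beta=\operatorname{argmin}_U\Psi_\beta$. For $u,u'\in U_\beta$, convexity and the Cauchy–Schwarz inequality give

$$\Psi_\beta\Big(\frac{u+u'}2\Big)\leqslant\frac1\beta\log\langle e^{\beta F(u)/2},e^{\beta F(u')/2}\rangle\leqslant\frac{\Psi_\beta(u)+\Psi_\beta(u')}2.$$

Equality must hold, so $F(u)-F(u')$ is a constant sequence. The constant is zero because $\Psi_\beta(u)=\Psi_\beta(u')$. Thus $F$ takes a single value $F_\beta$ on $U_\beta$. Since $\beta\mapsto U_\beta$ has a closed graph and $U$ is compact, $F_\beta$ is continuous in $\beta$.

Set $p_\beta=p(\beta,u')$ for $u'\in U_\beta$, and $T_\beta=\operatorname{argmin}_Uf^{p_\beta}$. Then $p_\beta$ is continuous in $\beta$. For $u\in U$ and $0\leqslant h\leqslant1$,

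$$\Psi_\beta(u')\leqslant\Psi_\beta(u'+h(u-u'))\leqslant\frac1\beta\log\big\langle\mathbf1,e^{\beta(F_\beta+h(F(u)-F_\beta))}\big\rangle,$$

with equality at $h=0$. Differentiating the last expression at $h=0$ gives $\langle p_\beta,F(u)-F_\beta\rangle\geqslant0$. Hence $U_\beta\subset T_\beta$.

By (3.4), $\min_U\Psi_\beta\leqslant c_\beta\leqslant v^*$. Then (3.5) and compactness give $c_\beta\to v^*$.

*Step 4: localization.* As there is no equalizer, $F_\beta$ is not constant. So the orthogonal projection $\Pi_\beta$ onto $\{\mathbf1,F_\beta\}^\perp$ is continuous in $\beta$. Its operator norm with respect to $\|\cdot\|_\infty$ is locally bounded, by the Gram–Schmidt formula. Let

$$Y_\beta=\{u\in T_\beta:\Pi_\beta F(u)=0\}\supset U_\beta.$$

We claim that $\mathbb D(Y_\beta,S^*)\to0$.

For $u\in Y_\beta$, pairing with $p_\beta$ shows that

$$F(u)-c_\beta\mathbf1=a(F_\beta-c_\beta\mathbf1)\tag{3.6}$$

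for some $a\in\mathbb R$. If $a\leqslant0$, then by (3.3) a segment from $u$ to $U_\beta$ contains a point of $T_\beta$ where $F=c_\beta\mathbf1$. This would give an equalizer. So $a>0$, and $p_\beta=p(\beta/a,u)$.

Now let $\beta_i\to\infty$ and $u_i\in Y_{\beta_i}$ with $u_i\to u$. Let $a_i$ be the coefficients in (3.6), and put $b_i=\beta_i/a_i$.

Suppose that $b_i\to b<\infty$ along a subsequence. Then $a_i\to\infty$, so

$$\|F_{\beta_i}-c_{\beta_i}\mathbf1\|_\infty\leqslant2M/a_i\to0.$$

Also $p_{\beta_i}\to p(b,u)$, which is a positive density. Choose $u_i'\in U_{\beta_i}$ and a limit point $\bar u$ of these points along the subsequence. Then $\bar u$ minimizes $f^{p(b,u)}$ and $F(\bar u)=v^*\mathbf1$. This again gives an equalizer.

Hence $b_i\to\infty$. By (3.4), $\Psi_{b_i}(u_i)\leqslant c_{\beta_i}\leqslant v^*$, and (3.5) gives $u\in S^*$. This proves the claim.

The function $\beta\mapsto\mathbb D(Y_\beta,S^*)$ is bounded and tends to zero. We can therefore choose a continuous $\epsilon(\beta)>\mathbb D(Y_\beta,S^*)$ with $\epsilon(\beta)\to0$.

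*Step 5: the linear maps.* Call a linear map $L:\mathbb R^s\to\mathbb B$ *admissible at $\beta$* if

$$\langle\Pi_\beta F(u),L(u-u')\rangle>0\tag{3.7}$$

for all $u'\in U_\beta$ and all $u\in T_\beta$ with $\operatorname{dist}(u,S^*)\geqslant\epsilon(\beta)$.

The maps admissible at $\beta$ form a convex set. This set contains $L_{p_\beta}$: for that map the left-hand side of (3.7) equals $\|\Pi_\beta F(u)\|_2^2$, and $u\notin Y_\beta$. The triples $(\beta,u,u')$ in (3.7) form a closed set, and $U$ is compact. So the set of $\beta$ at which a given $L$ is admissible is open in $[1,\infty)$.

A locally finite partition of unity now gives a continuous family $\bar L_\beta$, admissible at $\beta$, which is locally a convex combination of finitely many fixed maps. Put $H_\beta=\eta(\beta)\Pi_\beta\bar L_\beta$. Here $\eta$ is continuous, positive, and so small that $\|H_\beta y\|_\infty\leqslant e^{-2\beta M}$ for $\|y\|\leqslant1$.

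Since $H_\beta y\perp\mathbf1$, (a) holds. We have $U_\beta\subset Z_\beta$ because $\Pi_\beta F_\beta=0$. Finally, (3.7) shows that $H_\beta^*F(u)\neq0$ for every $u\in T_\beta$ with $\operatorname{dist}(u,S^*)\geqslant\epsilon(\beta)$. This proves (c). □

### 3.3 Convergence with a fixed number of groups

**Theorem 3.3.** *Let Assumption 1.1 hold and let (1.1) be convex. Then (1.2) is consistent for every fixed $m\geqslant\max\{s+1,3\}$. More precisely, there is $Q\in\Theta$ such that*

$$v_n\to v^*\quad\text{and}\quad\mathbb D(S_n,S^*)\to0\qquad Q\text{-almost surely}.$$

*Proof.* Take $A$ and $\delta$ from Lemma 3.1 and the objects of Lemma 3.2. The function

$$g_\beta(u)=f^{p_\beta}(u)-c_\beta+\delta\|H_\beta^*F(u)\|$$

is nonnegative and jointly continuous, and its zero set is $Z_\beta$. By compactness, for every integer $\nu\geqslant2$ there is $\theta_\nu\in(0,2^{-\nu})$ such that

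$$\beta\in[\nu,\nu+1],\quad g_\beta(u)\leqslant2\theta_\nu\quad\Longrightarrow\quad\operatorname{dist}(u,S^*)<\epsilon(\beta).\tag{3.8}$$

Choose $C_\nu\geqslant1$ and $\zeta_\nu\in(0,1]$ such that

$$\|p_\beta+H_\beta y\|_\infty\leqslant C_\nu,\qquad\big\|f^{p_\beta+H_\beta y}-f^{p_{\beta'}+H_{\beta'}y}\big\|_\infty\leqslant\theta_\nu/3\tag{3.9}$$

whenever $\|y\|\leqslant1$, $\beta,\beta'\in[1,\nu+2]$ and $|\beta-\beta'|\leqslant\zeta_\nu$. Put $\rho_\nu=\theta_\nu/(6M)$.

*The sampling law.* Choose integers $1=n_1<n_2<\cdots$ such that, for all $\nu\geqslant2$,

$$n_\nu\geqslant N_0\Big(\bar P,C_\nu,\frac{\theta_\nu}{6m}\Big),\qquad\log\frac{n_{j+1}}{n_j}\geqslant\frac1{\zeta_\nu}\log\frac m{\rho_\nu}\quad(j=\nu-1,\nu,\nu+1).$$

This is possible because each $n_j$ is subject to finitely many lower bounds. Define $\beta(\tau)$ for $\tau\geqslant1$ by $\beta(n_j)=j$ and linear interpolation in $\log\tau$. If $n_\nu\leqslant n<n_{\nu+1}$, then

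$$\beta(mn)\leqslant\nu+2,\qquad|\beta(i)-\beta(n)|\leqslant\zeta_\nu\quad\text{for }\rho_\nu n\leqslant i\leqslant mn.\tag{3.10}$$

Let $a_i=A(i)-A(i-1)$, so that $\|a_i\|\leqslant1$. Let $R_i$ be the mixture with density $p_{\beta(i)}+H_{\beta(i)}a_i$. We work under $R=\bigotimes_iR_i$.

*Comparison with a deterministic function.* Let $n_\nu\leqslant n<n_{\nu+1}$ with $\nu\geqslant2$, and write $\beta=\beta(n)$. Define

$$\begin{aligned}\Gamma_n(u)&=\max_{1\leqslant k\leqslant m}\frac1n\sum_{i\in I_{k,n}}f^{p_\beta+H_\beta a_i}(u)\\&=f^{p_\beta}(u)+\max_{1\leqslant k\leqslant m}\frac{(A(kn)-A((k-1)n))^\top H_\beta^*F(u)}n.\end{aligned}$$

Lemma 3.1 gives $\Gamma_n\geqslant c_\beta+g_\beta$. Also $\Gamma_n=c_\beta$ on the nonempty set $Z_\beta$. Hence $\min_U\Gamma_n=c_\beta$.

For $i\leqslant n_{\nu+2}$ we have $R_i\leqslant C_\nu\bar P$. Apply Lemma 2.5, replacing the later $R_i$ by $\bar P$, which does not affect the groups under consideration. Each centered group sum is a difference of two partial sums in (2.2). Thus, outside an event of probability at most $2^{-\nu}$,

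$$\Big\|\Phi_{k,n}-\frac1n\sum_{i\in I_{k,n}}f_{R_i}\Big\|_\infty\leqslant\frac{\theta_\nu}3\quad\text{for all }k\leqslant m,\ n_\nu\leqslant n<n_{\nu+1}.$$

Now replace each $f_{R_i}$ by $f^{p_\beta+H_\beta a_i}$. The indices $i<\rho_\nu n$ change a group average by at most $2M\rho_\nu=\theta_\nu/3$. By (3.9) and (3.10), the other indices change it by at most $\theta_\nu/3$.

By the Borel–Cantelli lemma, almost surely $\|\Phi_n-\Gamma_n\|_\infty\leqslant\theta_\nu$ for all large $n$. For these $n$ we have $|v_n-c_\beta|\leqslant\theta_\nu$, and every $u\in S_n$ satisfies

$$g_\beta(u)\leqslant\Gamma_n(u)-c_\beta\leqslant2\theta_\nu.$$

By (3.8), $\mathbb D(S_n,S^*)\leqslant\epsilon(\beta(n))$. Lemma 3.2(b) gives both limits $R$-almost surely, and Lemma 2.3 supplies $Q$. □

**Remark 3.4.** Taking $a_i=0$ in the proof shows that, for convex problems, the optimal values alone converge with capacity 1 for every fixed $m\geqslant1$.

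Convergence with capacity 1 is the notion used in [6], and it cannot in general be strengthened to convergence under every $Q\in\Theta$. Indeed, by Lemmas 2.3 and 2.5, for each $P\in\mathcal P$ there is $Q\in\Theta$ under which $v_n\to\min_Uf_P$. This limit may be smaller than $v^*$.

The threshold in Theorem 3.3 is exact in every dimension.

**Theorem 3.5.** *Let $U$ be the closed unit ball of $\mathbb R^s$, and let*

$$\Xi=\{\pm e_1,\ldots,\pm e_s\},\qquad\ell(u;\xi)=u^\top\xi,\qquad\mathcal P=\Big\{P:P(\{z\})\geqslant\frac1{4s}\text{ for all }z\in\Xi\Big\}.$$

*If $m<\max\{s+1,3\}$, then $\mathbb D(S_n,S^*)=1$ for infinitely many $n$, on every sample path.*

*Proof.* Here $\Phi(u)=\|u\|_\infty/2$, so $S^*=\{0\}$. Let $\bar\xi_k$ be the mean of the $k$-th group. Then $\Phi_n(u)=\max_ku^\top\bar\xi_k$ is positively homogeneous. Hence $S_n$ contains a unit vector as soon as $\Phi_n(u)\leqslant0$ for some unit vector $u$.

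If $m\leqslant s$, take a unit vector orthogonal to $\bar\xi_1,\ldots,\bar\xi_{m-1}$, and choose its sign so that $u^\top\bar\xi_m\leqslant0$. This works for every $n$.

The remaining case is $s=1$, $m=2$. Let $X_n=\xi^1+\cdots+\xi^n$. If the assertion fails, then $X_n(X_{2n}-X_n)<0$ for all $n\geqslant n_0$. In particular $X_n\neq0$ for these $n$. Since the steps are $\pm1$, the sign of $X_n$ is then constant, say positive. But now $0<X_{2n}<X_n$ for all $n\geqslant n_0$. This gives an infinite decreasing sequence of positive integers, a contradiction. □

In this example the only set $B\subset\Xi$ with $\sup_{P\in\mathcal P}P(B)=1$ is $\Xi$ itself. So the intersection assumption of [6] holds for the values of one sample. The other assumptions of [6, Theorem 3.8] hold as well.

## 4 Convergence properties for general problems

In this section and the next, each index $i$ receives a type $j(i)$, and the samples are drawn independently from the distributions of their types.

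**Lemma 4.1.** *Let $R=\bigotimes_iR_i$, $P\in\mathcal P$ and $K\geqslant1$. Suppose that for every $n$ there is $k(n)\leqslant K$ with $R_i=P$ for all $i\in I_{k(n),n}$. Then $\|\Phi_{k(n),n}-f_P\|_\infty\to0$ $R$-almost surely.*

*Proof.* The samples with $R_i=P$ form a classical i.i.d. sequence. By Lemma 2.5, the $N$-th centered partial sum of their losses has norm $o(N)$ almost surely. The function $n(\Phi_{k(n),n}-f_P)$ is a difference of two such sums, each with at most $Kn$ terms. □

**Theorem 4.2.** *Let Assumption 1.1 hold. Suppose that $\hat E(|\ell(u^*;\xi)|^{1+\alpha})<\infty$ for some $\alpha>0$ and some $u^*\in S^*$. If $m=m_n\to\infty$ and $m_n=O(n^\alpha)$, then (1.2) is consistent.*

*Proof.* Write $i=2^\nu+a$ with $0\leqslant a<2^\nu$. If $a=0$, set $j(i)=1$. Otherwise let $j(i)$ be the integer $j$ with $2^{\nu-j}\leqslant a<2^{\nu-j+1}$. Put $R_i=P_{j(i)}$. By Lemma 2.3, it suffices to prove almost sure convergence under $R=\bigotimes_iR_i$.

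*Lower bound.* Given $j$ and $n$, choose $\nu$ with $2n\leqslant2^{\nu-j}<4n$. The range $[2^\nu,2^{\nu+1})$ contains $2^{\nu-j}$ consecutive indices of type $j$. These include a whole group $I_{k,n}$, and $k<2^{j+3}$. Since $m_n\to\infty$, Lemma 4.1 shows that almost surely

$$\liminf_{n\to\infty}\min_{u\in U}(\Phi_n(u)-f_j(u))\geqslant0\quad\text{for every }j.\tag{4.1}$$

*Upper bound.* We adapt the truncation argument for delayed sums of classical i.i.d. variables [5, 9]. Put $X_i=\ell(u^*;\xi^i)$. By construction,

$$\sum_{2^\nu\leqslant i<2^{\nu+1}}R_i\leqslant2^\nu\bar P+P_1\leqslant3\cdot2^\nu\bar P.$$

Thus for every $\eta>0$,

$$\sum_iR(|X_i|^{1+\alpha}>\eta i)\leqslant3\sum_{\nu\geqslant0}2^\nu\bar P\big(|\ell(u^*;\xi)|^{1+\alpha}>\eta2^\nu\big)<\infty.$$

Hence $|X_i|=o(i^{1/(1+\alpha)})$ almost surely. Since $nm_n=O(n^{1+\alpha})$, we obtain

$$\max_{i\leqslant nm_n}|X_i|=o(n)\quad\text{almost surely}.\tag{4.2}$$

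Let $r=\min\{1+\alpha,2\}$ and $K=\hat E(|\ell(u^*;\xi)|^r)$. Fix $\varepsilon>0$, and for $n\geqslant2$ set

$$b=\frac{\alpha+2}\varepsilon,\qquad\eta=\frac{r-1}{2b},\qquad\lambda=\frac{b\log n}n,\qquad Y_i=\min\{X_i,\eta n\}.$$

For $c\geqslant0$ and $z\leqslant c$, we have $e^z\leqslant1+z+e^c|z|^r$. Since $E_R(Y_i)\leqslant v^*$ and $|Y_i|\leqslant|X_i|$, it follows that

$$E_R(e^{\lambda Y_i})\leqslant\exp(\lambda v^*+Kn^{b\eta}\lambda^r).$$

By independence and Markov's inequality,

$$R\Big(\frac1n\sum_{i\in I_{k,n}}Y_i>v^*+\varepsilon\Big)\leqslant n^{-\alpha-2}\exp\big(Kn^{-(r-1)/2}(b\log n)^r\big).$$

These bounds are summable over $k\leqslant m_n$ and $n\geqslant2$. By (4.2), almost surely $Y_i=X_i$ for all $i\leqslant nm_n$ once $n$ is large. The Borel–Cantelli lemma, applied along a sequence $\varepsilon\downarrow0$, gives

$$\limsup_nv_n\leqslant\limsup_n\Phi_n(u^*)\leqslant v^*\quad\text{almost surely}.\tag{4.3}$$

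*Conclusion.* Fix a path satisfying (4.1) and (4.3). Let $u_n\in S_n$ converge to $u$ along a subsequence. Along that subsequence, (4.1) gives $f_j(u)\leqslant\liminf v_n$ for every $j$. Hence

$$v^*\leqslant\Phi(u)\leqslant\liminf v_n\leqslant\limsup v_n\leqslant v^*.$$

Both assertions now follow from the compactness of $U$. □

**Example 4.3.** Let $U=\Xi=[0,1]^s$ and $\ell(u;\xi)=-\|u-\xi\|$, and let $\mathcal P$ consist of all distributions on $\Xi$. Then $\Phi\equiv0$.

By Jensen's inequality, $\Phi_{k,n}(u)\leqslant-\|u-\bar\xi_k\|$, where $\bar\xi_k$ is the mean of the $k$-th group. So $v_n\leqslant-\rho$, where $\rho=\max_{u\in U}\min_k\|u-\bar\xi_k\|$. The $m$ cubes of side $2\rho$ centered at the group means cover $U$, so $m(2\rho)^s\geqslant1$. Consequently

$$v_n\leqslant v^*-\tfrac12m^{-1/s}\quad\text{for every }n\text{ and every sample path}.\tag{4.4}$$

**Theorem 4.4.** *Let $\alpha>0$, and let $(m_n)$ be a sequence of positive integers. Suppose that $m_n$ does not tend to infinity, or that $m_n/n^\alpha$ is unbounded. Then there is a problem satisfying Assumption 1.1, with $\ell$ 1-Lipschitz in $u$ and $\hat E(\max_{u\in U}|\ell(u;\xi)|^{1+\alpha})<\infty$, for which $\mathbb V(v_n\to v^*)=0$.*

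*Proof.* In the first case, apply (4.4) along a bounded subsequence of $(m_n)$.

In the second case, choose $n_1<n_2<\cdots$ with $m_{n_j}\geqslant4^jn_j^\alpha$. Let $\Xi=\mathbb R$, $\ell(u;\xi)=\xi$ and $\mathcal P=\{P\}$. Here $P(\{n_j\})=j/(n_jm_{n_j})$, and the remaining mass is at $0$.

The total mass away from $0$, the mean $v^*$ and the moment of order $1+\alpha$ are all at most $\sum_jj4^{-j}=4/9$. By (2.1), the samples are classical i.i.d. variables with law $P$ under every $Q\in\Theta$.

The probability that none of the first $n_jm_{n_j}$ samples equals $n_j$ is at most $e^{-j}$. Hence $v_{n_j}\geqslant1$ for all large $j$, almost surely under every $Q\in\Theta$. □

## 5 Quantification of the difference between (1.2) and (1.1) for fixed $m$

By Example 4.3, no fixed $m$ works for all nonconvex problems. We now bound the error that remains.

**Proposition 5.1.** *Let Assumption 1.1 hold, and let $P^1,\ldots,P^r\in\mathcal P$. Fix $m\geqslant8r$, or any $m\geqslant1$ if $r=1$. On an event of capacity 1 there are numbers $\varepsilon_n\to0$, depending on the path, such that*

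$$\max_{j\leqslant r}f_{P^j}-\varepsilon_n\leqslant\Phi_n\leqslant\Phi+\varepsilon_n\quad\text{on }U.$$

*In particular, (1.2) is consistent if $\Phi=\max_{j\leqslant r}f_{P^j}$.*

*Proof.* Split each range $[2^\nu,2^{\nu+1})$ into $r$ consecutive runs of at least $\lfloor2^\nu/r\rfloor$ indices. Put $R_i=P^j$ on the $j$-th run.

Given $n$, choose $\nu$ with $2nr\leqslant2^\nu<4nr$. Each run in this range has at least $2n$ indices, so it contains a group $I_{k,n}$ with $k<8r$. If $r=1$, we can use $k=1$. Lemma 4.1 gives the lower bound almost surely.

Each $R_i$ is at most $r$ times the uniform mixture of $P^1,\ldots,P^r$, and $f_{R_i}\leqslant\Phi$. So Lemma 2.5 gives the upper bound almost surely. Now apply Lemma 2.3.

In the last case of the statement, $\Phi_n\to\Phi$ uniformly. Since $U$ is compact, this implies consistency. □

By Proposition 2.4, the case $r=1$ contains [6, Theorem 3.8] with its intersection assumption imposed on the sample space.

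**Theorem 5.2.** *Let Assumption 1.1 hold. Suppose that $U$ lies in a cube of side $d>0$, and that every $f_P$, $P\in\mathcal P$, is $\kappa$-Lipschitz on $U$, where $\kappa>0$. For every fixed $m\geqslant8$, on an event of capacity 1,*

$$v^*-48\sqrt s\,\kappa d\,m^{-1/s}\leqslant\liminf_{n\to\infty}v_n\leqslant\limsup_{n\to\infty}v_n\leqslant v^*.$$

*For each $s$, the order $m^{-1/s}$ cannot be improved.*

*Proof.* Let $h=\lfloor(m/8)^{1/s}\rfloor\geqslant m^{1/s}/16$. Divide the cube into $h^s$ equal cubes of diameter $\Delta=\sqrt s\,d/h$.

In each small cube that meets $U$, choose a point $u^j\in U$. Choose $P^j\in\mathcal P$ with $f_{P^j}(u^j)\geqslant\Phi(u^j)-\kappa\Delta$. Both $\Phi$ and $f_{P^j}$ are $\kappa$-Lipschitz, so $\max_jf_{P^j}\geqslant\Phi-3\kappa\Delta$ on $U$.

We have used at most $h^s\leqslant m/8$ distributions. Proposition 5.1 therefore gives the stated bounds, and (4.4) shows that the order is optimal. □

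## 6 Conclusion

Under Assumption 1.1, the intersection assumption of [6] can be replaced by conditions on the number of groups, and these conditions are exact for the classes of problems considered. A fixed number of groups works for all convex problems in $\mathbb R^s$ precisely when it is at least $\max\{s+1,3\}$. A sequence $m_n$ works for all problems with upper moments of order $1+\alpha$ precisely when $m_n\to\infty$ and $m_n=O(n^\alpha)$. For Lipschitz problems and fixed $m$, the worst-case limiting error has order $m^{-1/s}$.

The positive results hold under one sampling law in $\Theta$, which may depend on the problem. The negative results hold under every law in $\Theta$.
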